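# The Amount of Channel State Information Required by Classical Quantum Compound Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the number of bits of channel state information (CSI) that a transmitter needs to come within a fixed, sufficiently small $\varepsilon$ of the secrecy capacity with full CSI. In the worst case over compound quantum wiretap channels of dimension $d$ it is $\Theta(d^4)$. For the channels attaining this order, no positive secrecy rate is possible without $\Omega(d^3)$ bits. With ten classical input letters and two quantum outputs of unrestricted dimension, a loss of $\varepsilon$ can require $2^{\Omega(\varepsilon^{-1/4})}$ bits, whereas $O(\log(1/\varepsilon))$ bits suffice for classical outputs. In our examples both the receiver's and the wiretapper's channel depend on the state.

## I. Introduction

A compound wiretap channel combines the compound channel of [2] with Wyner's wiretap channel [3]. It is a family $(W_t,V_t)_{t\in\theta}$, where $W_t$ leads to the legal receiver, $V_t$ leads to the wiretapper, and the state $t$ stays fixed during the transmission. Usually the sender either knows $t$ or knows nothing about it. We consider the scenario in between, in which the sender is told $b$ bits about $t$, chosen in the most useful way.

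Classical compound wiretap channels were studied in [4] and [5]. Cai, Cai and Deppe [1] (see also [6]) obtained the capacity with CSI when $W_t$ and $V_t$ are quantum channels on a $d$-dimensional system. For infinite $\theta$ they round $t$ to a $\tau$-net of at most $(3/\tau)^{2d^4}$ channels, so the sender uses only finitely many bits of CSI. With the continuity bound of [7], this net shows that $O(d^4\log((\log d)/\varepsilon))$ bits suffice for a small loss $\varepsilon$.

Such a net describes the entire channel. We ask whether the sender really needs that much. There is reason to doubt it, since universal wiretap codes [8] only require a good input ensemble and bounds on two Holevo quantities.

Finite-rate CSI has been studied for classical fading wiretap channels [9], but we know of no earlier lower bound on the number of bits for quantum channels. The private information is superadditive for any number of uses [10], and it is non-additive even for classical inputs [11], [12]. These results concern a single known channel and do not say how many different encoders a family needs.

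We show that, for small fixed $\varepsilon$, the exponent $4$ cannot be lowered. Our lower bounds use families in which both outputs are quantum and both channels vary with $t$. The constants are not optimized.

Section II contains the definitions, the known results that we use, and the classical case. There the number of bits is bounded independently of the output alphabets.

In Section III we prove that $\Theta(d^4)$ bits are necessary and sufficient in the model of [1, Sec. IV], and that $\Omega(d^3)$ bits can be necessary for any positive rate.

In Section IV we show that with ten input letters the number of bits can still be almost linear in the output dimension $d$, for a loss of order $(\log d)^{-4}$.

## II. Compound Wiretap Channels with Finitely Many Bits of CSI

All spaces are finite-dimensional, and $\log$ has base 2. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We write $S$ for the von Neumann entropy, $D(\cdot\|\cdot)$ for the relative entropy, and $\pi$ for the maximally mixed state of a channel output. If $\rho$ is an operator on the input of a map $N$ and a reference system $R$, we abbreviate $(N\otimes\mathrm{id}_R)(\rho)$ to $N\rho$. For a finite ensemble $\mathcal E=\{p_u,\rho_u\}$ let

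$$\chi(\mathcal E,N):=S\Big(\sum_up_uN\rho_u\Big)-\sum_up_uS(N\rho_u).$$

Let $\theta$ be any set, and let $W_t,V_t$ be quantum channels with a common input space and with output spaces independent of $t$. A classical input is an input that the channel first measures in a fixed basis.

A *quantizer* is a map $\kappa:\theta\to\{1,\dots,2^b\}$, and its fibres are called *classes* (cf. [13] for partial CSI given by partitions). An $(n,J_n)$ code consists of states $w_i(j)$ on $n$ input systems, for $i\le2^b$ and $j\le J_n$, and of one measurement $\{D_j\}$ for the receiver. A rate $r$ is *achievable with $b$ bits of CSI* if there are a quantizer and codes with $\liminf\frac1n\log J_n\ge r$ and

$$\inf_t\frac1{J_n}\sum_j\mathrm{tr}\big(D_jW_t^{\otimes n}w_{\kappa(t)}(j)\big)\to1,\qquad \sup_t\chi\big(\{J_n^{-1},w_{\kappa(t)}(j)\},V_t^{\otimes n}\big)\to0 .$$

The supremum of these rates is $C_b$. If the encoder may depend on $t$ itself, we obtain $C_{CSI}$.

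We use two known results. By [14] and [15], the secrecy capacity of a single pair is

$$C(W,V)=\sup_{n,\mathcal E}\frac1n\big(\chi(\mathcal E,W^{\otimes n})-\chi(\mathcal E,V^{\otimes n})\big).\tag{1}$$

Clearly $C_b\le C_{CSI}\le\inf_tC(W_t,V_t)$. By [8, Theorem 7], for every set $\theta$ and every ensemble $\mathcal E$ on $\ell$ inputs,

$$C_0\ge\frac1\ell\Big(\inf_t\chi(\mathcal E,W_t^{\otimes\ell})-\sup_t\chi(\mathcal E,V_t^{\otimes\ell})\Big).\tag{2}$$

Here that theorem is applied, without a public message, to the channels $u\mapsto W_t^{\otimes\ell}\rho_u\otimes V_t^{\otimes\ell}\rho_u$.

**Lemma 1.** *Fix a quantizer.*

*(a) Suppose that each class has an ensemble for which the right side of (2), with $t$ restricted to the class, is at least $r$. Then $C_b\ge r$.*

*(b) If $t$ and $t'$ lie in the same class, no rate above $C(W_t,V_{t'})$ is achievable with this quantizer.*

*Proof.* For (a) we use the two-part code of [1], and we may assume $r>0$. The tensor product of the ensembles of all classes gives the receiver a Holevo quantity of at least $r$ for every $t\in\theta$. By (2) with a trivial wiretapper, the whole family $(W_t)$ has positive capacity. The sender can therefore announce the class in $\lceil\sqrt n\rceil$ uses with vanishing error, and then use the code that (2) provides for that class. The announcement is independent of the message.

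For (b), the encoder of the class is reliable for $W_t$ and secure against $V_{t'}$. ∎

To find a bad pair $t,t'$ we use a standard consequence of concentration of measure [18].

**Lemma 2.** *Let $\mu$ be a probability measure on a metric space, invariant under an isometric involution $t\mapsto-t$. Assume that*

$$\mu(\psi\ge\mathbb E\psi+x)\le e^{-x^2/(2v^2)}\tag{3}$$

*for all 1-Lipschitz $\psi$ and all $x\ge0$. If $\mu(\theta)\ge\frac12$, then every quantizer with $b$ bits has a class containing $t,t'$ with $\mathrm{dist}(t,-t')\le3v\sqrt{b+1}$.*

*Proof.* The closure $K$ of some class has measure at least $2^{-b-1}$. The function $\psi=\mathrm{dist}(\cdot,K)$ vanishes on $K$ and is at least $x_0=\mathrm{dist}(K,-K)$ on $-K$. By (3) for $-\psi$ and $\psi$, both $\mathbb E\psi$ and $x_0-\mathbb E\psi$ are at most $v\sqrt{2(b+1)\ln2}$. Hence $x_0<3v\sqrt{b+1}$. ∎

Inequality (3) holds for independent Gaussian variables of variance $v^2$ with the Euclidean distance. It also holds on $\{\pm1\}^M$ with the uniform measure, the normalized Hamming distance and $v=1/(2\sqrt M)$; see [18].

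The next theorem is an easy consequence of the Csiszár–Körner formula. We include it for comparison.

**Theorem 1.** *There is an absolute constant $c$ such that, for every classical compound wiretap channel with $a\ge2$ input letters and every $0<\varepsilon\le1$,*

$$C_b\ge C_{CSI}-\varepsilon\quad\text{if }b\ge ca^2\log\frac a\varepsilon,\qquad\quad C_b\ge\frac{C_{CSI}}{\lceil\log a\rceil}-\varepsilon\quad\text{if }b\ge ca\log\frac a\varepsilon .$$

*Proof.* Let $B_t,Z_t$ be the two outputs. By [16], $C(W_t,V_t)=I(U;B_t)-I(U;Z_t)$ for some joint distribution of the input and an auxiliary variable $U$, which may be taken to have $s=a$ values [11, Lemma 2].

Round this distribution to one with denominator $\lceil sa/\tau\rceil$, within total variation distance $\tau=(\varepsilon/(32\log a))^2$. By [17, Lemma 2], each mutual information changes by at most $4\tau\log a+4\sqrt\tau\le\varepsilon/4$. Let $\kappa(t)$ consist of the rounded distribution and the value of $\lfloor2I(U;B_t)/\varepsilon\rfloor$ computed from it. This takes $O(sa\log(a/\varepsilon))$ bits. For $t,t'$ in one class we have $I(U;B_t)-I(U;Z_{t'})\ge C_{CSI}-\varepsilon$, so Lemma 1(a) applies.

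For the second claim, write $U$ as a string of $\lceil\log a\rceil$ bits. By the chain rule, one bit, conditioned on some value of its predecessors, gives a difference of at least $C(W_t,V_t)/\lceil\log a\rceil$. Repeat the argument with this conditional distribution and $s=2$. ∎

## III. Classical Quantum Compound Wiretap Channels with Quantum Inputs

In this section the messages are classical and $W_t,V_t$ are arbitrary quantum channels.

**Theorem 2.** *Let the input have dimension $a$ and let both outputs have dimension at most $d$. If $0<\varepsilon\le1$ and $b\ge4a^2d^2\log(256/\varepsilon)$, then*

$$C_b\ge\inf_tC(W_t,V_t)-\varepsilon .$$

In particular $C_{CSI}=\inf_tC(W_t,V_t)$, in agreement with [1].

*Proof.* *1) Continuity*

We adapt Winter's argument [17] so that no dimension factor appears.

**Lemma 3.** *Let $N,N'$ be channels with the same input and output spaces. Suppose that for every reference system $R$ and every joint state $\rho$, the operator $X=N\rho-N'\rho$ satisfies*

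$$\pm X\le2\,\pi\otimes\rho_R,\qquad\tfrac12\|X\|_1\le\tau .$$

*Then $|\chi(\mathcal E,N^{\otimes n})-\chi(\mathcal E,N'^{\otimes n})|\le12n\sqrt\tau$ for all $n$ and $\mathcal E$.*

*Proof of Lemma 3.* Restrict $R$ to the support of $\rho_R$. Put $\beta=\pi\otimes\rho_R$ and $\Delta(\cdot)=D(\cdot\|\beta)$. Then $X=\beta^{1/2}Y\beta^{1/2}$ with $\|Y\|\le2$, so $\mathrm{tr}(X^2\beta^{-1})=\mathrm{tr}(\beta Y^2)\le4$.

If $X\neq0$, write $X=\lambda(\alpha_+-\alpha_-)$ with orthogonal states $\alpha_\pm$ and $0<\lambda\le\min(\tau,1)$. The relative entropy is at most the Petz–Rényi divergence of order 2, so

$$0\le\Delta(\alpha_\pm)\le\log\mathrm{tr}(\alpha_\pm^2\beta^{-1})\le2\log(2/\lambda).$$

Consider the state $\xi=(N\rho+\lambda\alpha_-)/(1+\lambda)=(N'\rho+\lambda\alpha_+)/(1+\lambda)$. The function $\Delta$ is convex, and on a mixture of two states it falls below its average by at most the binary entropy $h_2$ of the weights. Since $(1+\lambda)h_2(\lambda/(1+\lambda))\le2\sqrt\lambda$,

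$$\Delta(N\rho)-2\sqrt\lambda\le(1+\lambda)\Delta(\xi)\le\Delta(N'\rho)+2\lambda\log(2/\lambda).$$

We have $\lambda\log(2/\lambda)\le2\sqrt\lambda$ and $\Delta(N\rho)-\Delta(N'\rho)=S(N'\rho)-S(N\rho)$. By symmetry, $|S(N\rho)-S(N'\rho)|\le6\sqrt\tau$.

As in [7], replace $N$ by $N'$ one position at a time, taking the other outputs as $R$. Each of the two terms of $\chi$ changes by at most $6n\sqrt\tau$. ∎

*2) The net*

Embed both outputs in $\mathbb C^d$ and put $p=ad$. Let $\mathcal B_1$ and $\mathcal B_\infty$ be the unit balls of the trace norm and the operator norm in the Hermitian $p\times p$ matrices. By Weyl's integration formula, the volume of a unitarily invariant set is proportional to the integral of $\prod_{i\ne j}|x_i-x_j|$ over its spectra.

For $p\mathcal B_1$ the integrand is at most $\prod_i(1+|x_i|)^{2(p-1)}\le e^{2p(p-1)}$, and the domain has volume $(2p)^p/p!\le(2e)^p$. For $\mathcal B_\infty$ the integral is at least $2^pe^{-p(p-1)}$ by Jensen's inequality, because the mean of $\ln|x-y|$ on $[-1,1]^2$ is $\ln2-\frac32>-1$. Hence $\mathrm{vol}(p\mathcal B_1)\le e^{3p^2}\mathrm{vol}(\mathcal B_\infty)$.

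Let $\tau=(\varepsilon/24)^2$, and take a maximal set of states on $\mathbb C^p$ with pairwise operator distances above $\tau/(2p)$. The balls of radius $\tau/(4p)$ around them are disjoint and lie in $\frac54\mathcal B_1$. Thus the states can be split into at most $(5e^3/\tau)^{p^2}\le(256/\varepsilon)^{2p^2}$ cells of diameter at most $\tau/p$. Let $\kappa(t)$ name the cells of the Choi states of $W_t$ and $V_t$.

*3) The code*

The map $x\mapsto\mathrm{tr}(x)\pi$ has Choi state $I/p$. So if the Choi states of $N$ and $N'$ share a cell, both maps $\tau\,\mathrm{tr}(\cdot)\pi\pm(N-N')$ are completely positive. This gives $\pm X\le\tau\,\pi\otimes\rho_R$, hence $\|X\|_1\le\tau$, and Lemma 3 applies.

In each class, choose one state and an ensemble that is nearly optimal for it in (1). Passing to the worst $W_t$ and the worst $V_{t'}$ of the class costs at most $24\sqrt\tau=\varepsilon$ per use. Lemma 1(a) completes the proof. ∎

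**Theorem 3.** *For every $m\ge3$ there is a compound wiretap channel with input dimension $2m$ and output dimensions at most $3m+1$ such that*

$$C_{CSI}\ge2^{-19},\tag{4}$$

$$C_b\le2\Big(\frac{b+1}{m^4}\Big)^{1/8}\quad\text{for all }b,\tag{5}$$

$$C_b=0\quad\text{if }b+1\le2^{-14}m^3.\tag{6}$$

*For every $t$, the channels $W_t$ and $V_t$ are marginals of one broadcast channel.*

*Proof.* The channel will have a noiseless mode and a noisy mode. A sender who knows the wiretapper's noise can imitate it in the noiseless mode. The wiretapper cannot tell the imitation from the original. The receiver can, because his noise has the opposite sign. With too few bits of CSI, the sender cannot exclude a wiretapper whose noise is almost the receiver's.

*1) The channels*

Let $T_0=I/\sqrt m,T_1,\dots,T_M$, with $M=m^2-1$, be an orthonormal basis of Hermitian $m\times m$ matrices. For a real $M\times M$ matrix $g$ define

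$$L_g(x)=\frac1m\sum_{i,j\ge1}g_{ij}\,\mathrm{tr}(T_jx)\,T_i,\qquad F_g=\sum_{i,j\ge1}g_{ij}\,T_i\otimes T_j^{\mathsf T}.$$

For the maximally entangled state $\Phi$ we have $L_g\Phi=F_g/m^2$. Moreover $\|F_g\|_2=\|g\|_2$, and $L_g\otimes\mathrm{id}$ has norm $\|g\|/m$ with respect to $\|\cdot\|_2$. Put

$$\theta=\big\{g:\ \|F_g\|\le\tfrac12,\ \ \|g\|\le\tfrac12,\ \ \|g\|_2\ge m/32\big\}.$$

Let $\mu$ make the $g_{ij}$ independent centred Gaussians with standard deviation $v=1/(16m)$. We check that $\mu(\theta)\ge\frac12$.

For fixed unit vectors, $\langle x|F_g|x\rangle$ and $y^{\mathsf T}gy'$ are Gaussian with variance at most $v^2$. Each exceeds $\frac14$ in modulus with probability at most $2e^{-8m^2}$. The norms $\|F_g\|$ and $\|g\|$ are at most twice the maxima of these moduli over $\frac14$-nets, which involve at most $9^{2m^2}$ vectors or pairs. So each of the first two conditions fails with probability at most $2e^{-3m^2}$. Since $M^2v^2/2\ge(m/32)^2$, the third fails with probability at most $8/M^2\le\frac18$ by Chebyshev's inequality.

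The input space is $\mathbb C^2\otimes\mathbb C^m$, and we call the first factor the *mode*. For an input $\rho$ with diagonal blocks $\rho^0,\rho^1$ set

$$N_g(\rho)=\rho^0+\mathrm{tr}(\rho^1)\pi+L_g(\rho^1).$$

This is a channel, because in mode 1 the Choi state is $(I+F_g)/m^2\geq0$ and the values of $L_g$ are traceless. With $\eta=2^{-19}$ define

$$W_g=\tfrac18N_g\oplus\tfrac78\mathrm{tr},\qquad V_g=\big(\tfrac78-\eta\big)N_{-g}\oplus\eta\,\mathrm{id}\oplus\tfrac18\mathrm{tr}.$$

The summand $\mathrm{tr}$ is an erasure. These are the marginals of a channel that routes the input at random to one of the two parties and gives the other an erasure symbol.

*2) Lower bound with full CSI*

Take two equiprobable signals on two inputs. The first has modes $(1,0)$ and carries $\Phi$. The second has modes $(0,0)$ and carries $(I-F_g)/m^2$.

Under $N_{-g}^{\otimes2}$ both signals become $(I-F_g)/m^2$. Hence the wiretapper learns nothing unless the branch $\mathrm{id}$ occurs, and $\chi(\mathcal E,V_g^{\otimes2})\le2\eta=2^{-18}$.

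Under $N_g^{\otimes2}$ the signals become $(I\pm F_g)/m^2$. Summing over the eigenvalues $x$ of $F_g$, their Holevo quantity is

$$\frac1{2m^2}\sum_x\big((1+x)\log(1+x)+(1-x)\log(1-x)\big)\ge\frac{\|g\|_2^2}{2m^2}\ge2^{-11}.$$

Both uses reach the receiver with probability $2^{-6}$. Therefore $C(W_g,V_g)\ge\frac12(2^{-17}-2^{-18})=2^{-19}$, and Theorem 2 gives (4).

*3) Upper bound with $b$ bits*

Fix a quantizer. By Lemma 2, one class contains $g$ and $g'$ such that, with $h=-g'$ and $z=g-h$,

$$\|z\|_2\le\frac{3\sqrt{b+1}}{16m},\qquad\|z\|\le1,\qquad\|F_z\|\le1.\tag{7}$$

Put $\delta=\|z\|_2/m$. We claim that $\|L_z\rho\|_1\le3\sqrt\delta$ for every state $\rho$ on $\mathbb C^m\otimes R$.

We may assume that $\delta>0$ and that $\rho$ is pure. Then $\rho=m(I\otimes G)\Phi(I\otimes G)^\dagger$ with $\|G\|_2=1$. Split $G=G_1+G_2$, where $G_1$ contains the singular values above $(m\delta)^{-1/2}$, so that its rank is at most $m\delta$. Omitting the factors $I\otimes{}$,

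$$L_z\rho=\frac1m\big(G_1F_zG_1^\dagger+G_2F_zG^\dagger+G_1F_zG_2^\dagger\big).$$

The first of the three terms is the image under $L_z$ of a subnormalized pure state. It has Hilbert–Schmidt norm at most $1/m$ and rank at most $m^2\delta$, so its trace norm is at most $\sqrt\delta$. By Hölder's inequality, each of the other two has trace norm at most $\frac1m(m\delta)^{-1/2}\cdot m\delta\cdot\sqrt m=\sqrt\delta$. This proves the claim.

Since $\|F_z\|\le1$, we also have $\pm L_z\rho\le\pi\otimes\rho_R$. Thus $N_g$ and $N_h$ satisfy Lemma 3 with $\tau=\frac32\sqrt\delta$.

The wiretapper can turn $V_{g'}$ into $W_h$ by further erasures. Apply Lemma 3 to each erasure pattern, noting that $n/8$ positions survive on average. By (1),

$$C(W_g,V_{g'})\le C(W_g,W_h)\le\tfrac{12}8\sqrt\tau\le2\delta^{1/4}.$$

Now (7) and Lemma 1(b) give (5).

*4) Zero capacity*

Here an additive estimate is not enough. We show that $V_{g'}$ is completely less noisy than $W_g$ in the sense of [19]. The method of comparing Hessians of the relative entropy is taken from [20]–[22].

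For an ensemble $\{p_u,\rho_u\}$ on the input and a system $R$, let $I_N$ be the conditional mutual information between $u$ and the output of $N$, given $R$.

**Lemma 4.** *Let $\|F_g\|,\|F_h\|\le\frac12$, $z=g-h$ and $\gamma=\|z\|_2^2/m$. Then, for every $R$ and every ensemble,*

$$I_{N_g}\le6I_{N_h}+4\gamma I_{\mathrm{id}}.$$

*Proof of Lemma 4.* By continuity we may assume that all $\rho_u$ are positive definite. For $\omega>0$ and $0<\lambda<1$ put

$$\mathcal J_\omega(Y)=\lambda\omega Y+(1-\lambda)Y\omega,\qquad Q(X|\omega)=\langle X,\mathcal J_\omega^{-1}X\rangle,$$

with the Hilbert–Schmidt inner product. Then $Q(\cdot|\omega)^{1/2}$ is the norm dual to $\langle Y,\mathcal J_\omega Y\rangle^{1/2}$, and it decreases when $\omega$ increases. Taylor's formula, together with $\int_0^1(\lambda x+(1-\lambda)y)^{-1}d\lambda=(\ln x-\ln y)/(x-y)$, gives the standard identity

$$D(\rho+X\|\rho)=\frac1{\ln2}\int_0^1\!\!\int_0^1(1-s)\,Q(X|\rho+sX)\,d\lambda\,ds.$$

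Let $\rho=\sum_up_u\rho_u$, $X=\rho_u-\rho$ and $\sigma=\rho+sX$. For $N\in\{N_g,N_h,\mathrm{id}\}$ we obtain

$$I_N=\frac1{\ln2}\sum_up_u\int_0^1\!\!\int_0^1(1-s)\big[Q(NX|N\sigma)-Q(X_R|\sigma_R)\big]d\lambda\,ds.\tag{8}$$

Put $y=\mathcal J_{\sigma_R}^{-1}X_R$ and $X'=X-\mathcal J_\sigma(I\otimes y)$. The operator $X'$ does not depend on $N$, and $NX'=NX-\mathcal J_{N\sigma}(I\otimes y)$. Both $\langle I\otimes y,NX\rangle$ and $\langle I\otimes y,\mathcal J_{N\sigma}(I\otimes y)\rangle$ equal $Q(X_R|\sigma_R)$. Expanding the square shows that the bracket in (8) equals $Q(NX'|N\sigma)$.

Write $\omega=N_g\sigma$ and $\Lambda=N_g-N_h$. Let $P$ be the projector onto mode 1, and let $\sigma^1_R$ be the marginal of $P\sigma P$ on $R$. From $I+F_g\ge\frac12I\ge\frac13(I+F_h)$ we get

$$\omega\ge\tfrac13N_h\sigma,\qquad\omega\ge\tfrac12\,\pi\otimes\sigma_R^1.\tag{9}$$

The triangle inequality and the first bound in (9) give

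$$Q(N_gX'|\omega)\le6\,Q(N_hX'|N_h\sigma)+2\,Q(\Lambda X'|\omega).$$

It remains to prove that $Q(\Lambda X'|\omega)\le2\gamma\,Q(X'|\sigma)$.

For $i\ge1$ let $K_i=|1\rangle\langle1|\otimes\sum_jz_{ij}T_j$, so that $\|\sum_iK_i^2\|\le\sum_i\mathrm{tr}K_i^2=\gamma m$. The adjoint of $\Lambda$ maps $Y=\sum_{i\ge0}T_i\otimes y_i$ to $Y'=\frac1m\sum_{i\ge1}K_i\otimes y_i$. View $mY'$ as the product of the row $(K_i\otimes I)_i$ and the column $(P\otimes y_i)_i$. Then

$$Y'^\dagger Y'\le\frac\gamma m\,P\otimes\sum_{i\ge0}y_i^\dagger y_i=\frac\gamma m\,P\otimes\mathrm{tr}_{\mathbb C^m}(Y^\dagger Y).$$

By the second bound in (9), $\mathrm{tr}(\sigma Y'^\dagger Y')\le2\gamma\,\mathrm{tr}(\omega Y^\dagger Y)$. The same holds with $Y^\dagger,Y'^\dagger$ in place of $Y,Y'$. Thus $\langle Y',\mathcal J_\sigma Y'\rangle\le2\gamma\langle Y,\mathcal J_\omega Y\rangle$ for all $Y$, and duality gives the required inequality. ∎

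If $b+1\le2^{-14}m^3$, then (7) gives $\gamma\le2^{-18}=2\eta$. By Lemma 4,

$$I_{W_g}=\tfrac18I_{N_g}\le\tfrac34I_{N_h}+\eta I_{\mathrm{id}}\le I_{V_{g'}}.$$

This holds for every $R$. So replacing $W_g$ by $V_{g'}$ in one position of a block never decreases the Holevo quantity. By (1), $C(W_g,V_{g'})=0$, and Lemma 1(b) gives (6). ∎

**Corollary 1.** *Let $b(d,\varepsilon)$ be the least $b$ such that $C_b\ge C_{CSI}-\varepsilon$ for every compound wiretap channel whose input and outputs have dimension $d$. For every fixed $0<\varepsilon<2^{-19}$,*

$$b(d,\varepsilon)=\Theta(d^4)\qquad(d\to\infty).$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound use (4) and (5) with $m=\lfloor(d-1)/3\rfloor$. Embed the outputs in $\mathbb C^d$, and precede the channels by a channel from $\mathbb C^d$ to $\mathbb C^{2m}$ that acts as the identity on a $2m$-dimensional subspace. This changes none of the capacities. ∎

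**Remark 1.** Lemma 1(b) uses only the converse for a single wiretap channel. Hence (5), (6) and the upper bound in Theorem 4 below remain true if the receiver knows $t$. They also remain true if only the leakage per channel use has to vanish.

## IV. Classical Quantum Compound Wiretap Channels with Ten Input Letters

By Theorem 1, a fixed input alphabet and classical outputs require only $O(\log(1/\varepsilon))$ bits. We now keep the input classical and fixed, and let both outputs be quantum.

**Theorem 4.** *For every $d=2^{k+1}$ with $k\ge2$ there is a finite compound wiretap channel with ten input letters and $d$-dimensional outputs such that*

$$C_{CSI}\ge\frac2{(10\log d)^4},\qquad C_b\le21\Big(\frac{b+1}d\Big)^{1/4}\quad\text{for all }b.$$

*In particular, as $\varepsilon\to0$, there are ten-letter channels for which $C_b\ge C_{CSI}-\varepsilon$ requires $b\ge2^{\Omega(\varepsilon^{-1/4})}$.*

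*Proof.* The sender can now produce only mixtures of product states. We arrange that such a mixture is the Feynman–Kitaev propagation Hamiltonian [23] of a closed circuit. The circuit compares a Boolean function hidden in the channel with one supplied by the sender, and the result is visible in the entropy.

*1) The channels*

The output consists of qubits $0,1,\dots,k$, with Pauli operators $X_i,Z_i$. Let $A$ and $B$ permute the qubits $1,\dots,k$ by $i\mapsto-i$ and $i\mapsto1-i$ modulo $k$. Then $BA$ is a cyclic shift of these qubits.

Let $\theta$ be the set of all functions $f:\{\pm1\}^{k-1}\to\{\pm1\}$. The operators

$$O_1=Z_0A,\quad O_2=Z_0B,\quad O_3=X_1,\quad O_4=Z_1,\quad O_5=Z_1f(Z_2,\dots,Z_k)$$

are traceless Hermitian involutions. For $1\le i\le5$ and $s=\pm1$ define

$$N_f(i,s)=\frac{I+sO_i}d,\qquad W_f=N_f,\qquad V_f=N_{-f}.$$

*2) Upper bound with $b$ bits*

The set $\theta$ is a cube of dimension $d/4$. By Lemma 2, some class contains $f,f'$ such that $f$ and $-f'$ have normalized Hamming distance $\tau\le3\sqrt{(b+1)/d}$.

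For each letter, the difference of the outputs of $N_f$ and $N_{-f'}$ lies between $-2\pi$ and $2\pi$ and has trace norm at most $2\tau$. Since the input is measured, the hypotheses of Lemma 3 follow. Thus

$$C(W_f,V_{f'})\le12\sqrt\tau\le21\big((b+1)/d\big)^{1/4},$$

and Lemma 1(b) applies.

*3) A closed circuit*

Fix $f$, put $L=10k+2$, and use the channel $n=6k+2$ times. Call the first output $E$. In all other uses we send only the letters $(3,\pm1)$ and $(4,\pm1)$. Each of these uses delivers a chosen eigenstate of $X$ or $Z$ in its qubit 1. Its other qubits are maximally mixed and may be discarded. Of the qubits so obtained, $k$ form a register $R$ and the other $L/2$ form a clock.

Call a gate on $E\otimes R$ *admissible* if it is a $\pm1$-valued function of one observable $O_i$ on $E$ and of one observable, $X$ or $Z$, on each qubit of $R$. Examples are the $O_i$ themselves, the diagonal involutions on $R$, and the CNOT gates in either direction between qubit 1 of $E$ and a qubit of $R$.

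For $r=1,\dots,k$ in turn, swap qubit 1 of $E$ with qubit $r$ of $R$ by three CNOT gates, and then apply $O_1$ and $O_2$. Since $O_2O_1=BA$, these $5k$ gates compose to a qubit permutation $U$ that moves the qubits $1,\dots,k$ of $E$ into $R$. Hence $UO_5U^\dagger$ is a diagonal involution on $R$.

For $\sigma=\pm1$, let $G_0,\dots,G_{L-1}$ be the following admissible gates: the gates of $U$, then $UO_5U^\dagger$, then the gates of $U$ in reverse order, and finally $\sigma O_5$. Only the last gate uses the observable $O_5$ on $E$, and

$$G_{L-1}\cdots G_0=\sigma O_5\,U^\dagger(UO_5U^\dagger)U=\sigma I.\tag{10}$$

*4) The input distributions*

Let $c_0,\dots,c_{L-1}$ be the clock strings

$$00\ldots0,\quad10\ldots0,\quad\dots,\quad11\ldots1,\quad01\ldots1,\quad\dots,\quad0\ldots01,$$

and put $c_L=c_0$. Consecutive strings differ in one position. So $(|c_j\rangle\pm|c_{j+1}\rangle)/\sqrt2$ is a product of eigenstates of $X$ and $Z$, which the sender can prepare.

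Define a distribution $P_\sigma$ on input words as follows. Choose $j$ uniformly, and choose independent uniform signs for the $k+1$ observables belonging to $G_j$. Send the corresponding letters to $E$ and $R$. If $x$ is the value of $G_j$ at these signs, prepare $(|c_j\rangle-x|c_{j+1}\rangle)/\sqrt2$ on the clock.

Let $d'=\dim(E\otimes R)$. Given $j$, the state on $E\otimes R$ averages to $I/d'$, and $x$ times this state averages to $G_j/d'$. The receiver's state is therefore

$$\omega_\sigma=\frac{2I-\Gamma-\Gamma^\dagger}{2Ld'},\qquad\Gamma=\sum_j|c_{j+1}\rangle\langle c_j|\otimes G_j,$$

where the clock is restricted to the span of the $|c_j\rangle$. The channel $V_f$ differs from $W_f$ only by exchanging the letters $(5,1)$ and $(5,-1)$. So under $P_\sigma$ the wiretapper's state is $\omega_{-\sigma}$.

By (10), conjugation with $\sum_j|c_j\rangle\langle c_j|\otimes G_{j-1}\cdots G_0$ turns $\Gamma$ into a cyclic shift of the clock with the sign $\sigma$ on one step. Its eigenvalues are the solutions $e^{i\phi}$ of $e^{iL\phi}=\sigma$, each with multiplicity $d'$. With $q(\phi)=(1-\cos\phi)\ln(2-2\cos\phi)$ and $q(0)=0$, we get

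$$S(\omega_\sigma)\ln2=\ln(2Ld')-\frac1L\sum_{e^{iL\phi}=\sigma}q(\phi).$$

From $\ln(2-2\cos\phi)=-\sum_{r\ne0}e^{ir\phi}/|r|$, the Fourier coefficients of $q$ are $\hat q(r)=1/(|r|(r^2-1))$ for $|r|\ge2$. They are absolutely summable, so the average of $q$ above equals $\sum_{j\in\mathbb Z}\sigma^j\hat q(jL)$. Consequently

$$S(\omega_-)-S(\omega_+)=\frac2{\ln2}\sum_{j\text{ odd}}\hat q(jL)\ge\frac4{L^3}.\tag{11}$$

*5) Lower bound with full CSI*

Let $\mathcal E$ consist of the mixed input $P_+$ with probability $\frac12$, and of each single word $x^n$ with probability $\frac12P_-(x^n)$. Both parties have the average state $(\omega_++\omega_-)/2$. Each single word gives them equal entropies, because all states $N_{\pm f}(i,s)$ have the same spectrum. By (11),

$$\chi(\mathcal E,W_f^{\otimes n})-\chi(\mathcal E,V_f^{\otimes n})=\tfrac12\big(S(\omega_-)-S(\omega_+)\big)\ge\frac2{L^3}.$$

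Since $n\le L\le10\log d$, formula (1) and Theorem 2 give $C_{CSI}\ge2(10\log d)^{-4}$.

For the last assertion choose $\log d=\lfloor\varepsilon^{-1/4}/10\rfloor$. Then $C_{CSI}\ge2\varepsilon$, and $C_b\ge\varepsilon$ forces $b+1\ge d(\varepsilon/21)^4$. ∎

**Remark 2.** Our lower bounds pair the receiver of one state with the wiretapper of another, so they do not apply when $W_t$ is independent of $t$. They also do not cover a classical receiver with a quantum wiretapper, where the proof of Theorem 1 fails by the non-additivity found in [11]. These cases remain open. We also do not know whether $O(d^3)$ bits always suffice for a positive rate when $C_{CSI}$ is bounded below by a constant.
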